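\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\N}{\mathbb N}
\newcommand{\PA}{\mathsf{PA}}
\newcommand{\RQ}{\mathsf Q}
\newcommand{\ZFC}{\mathsf{ZFC}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\title{A Power Law for Incompleteness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
G\"odel's Theorem does not say how many sentences a theory leaves undecided, nor how much is gained by adding axioms. We study both questions for arithmetic, written in a standard syntax with unary or binary identifiers for the variables. Among the sound theories of program-size complexity at most $k$, the least proportion of long sentences left undecided is $k^{1-1/D+o(1)}$. The constant $D\in(0,1)$ is an exponent of convergence attached to the definable sets. The same law holds, with its own constant, for the theories consistent with any given consistent extension of Peano arithmetic. We also prove that the theorems of every theory have an asymptotic density among the formulae, free variables being read universally, and among the sentences of set theory in De Bruijn notation. For a consistent computably enumerable extension of Robinson arithmetic, the first density computes the halting problem but is not a random real.
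\end{abstract}

\section{Introduction}

By the Incompleteness Theorem, a consistent and computably enumerable (c.e.) theory containing arithmetic leaves some sentences undecided. Chaitin \cite{chaitin74} suggested an explanation, known as his ``heuristic principle'': what a theory proves is limited by the information in its axioms. One would like a quantitative form of this idea. \emph{With $k$ bits of axioms, what proportion of the sentences of arithmetic can be decided?}

Calude and J\"urgensen \cite{cj} approached the principle through the measure $\delta(x)=H(x)-|x|$, where $H$ is the program-size complexity. They showed that $\delta$ is bounded on theorems, and deduced that the probability of being provable tends to zero with the length. Grenet \cite{grenet} corrected their argument and made these two properties part of his definition of an acceptable complexity measure. He observed that the bound holds for all well-formed formulae, and that further progress calls for an exact description of the formal language. The probability in these papers is taken over all strings. Thus it tends to zero for a purely syntactic reason, whatever the strength of the theory.

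Less is known when one counts sentences only. Shipman \cite{shipman} remarked that a positive fraction of them are trivially provable. He expected the probability of being decidable to be equivalent, in a strong sense, to Chaitin's number $\Omega$. Bendkowski \cite{bendkowski}, working on a problem of Zaionc about set theory in De Bruijn notation, proved that every independent sentence gives rise to a set of independent sentences of positive density; see also Monroe \cite{monroe} for arithmetic. Bendkowski left open whether the theorems of $\ZFC$ have a density at all. Salehi \cite{salehi} reviews the attempts to formalize the heuristic principle. As far as we know, no earlier result relates the proportion of undecided sentences to the complexity of the theory.

We fix the syntax described in Section \ref{sec-pre}, which follows \cite{cj,grenet}. Let $\iota_n(T)$ be the proportion of the sentences of length $n$ that $T$ neither proves nor refutes. For sound theories, our main result (Theorem \ref{thm-main}) reads as follows.
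\begin{quote}
There is a constant $D\in(0,1)$ such that, as $T$ ranges over the sound c.e.\ theories of complexity at most $k$, both $\min_T\liminf_n\iota_n(T)$ and $\min_T\sup_n\iota_n(T)$ are equal to $k^{1-1/D+o(1)}$ when $k\to\infty$.
\end{quote}
So the undecided sentences can be made as rare as we wish, at all lengths at once, and the information needed grows as a fixed power of the desired accuracy. The definition of $D$ mentions neither proofs nor programs. Give each definable set $A$ the probability $p_A$ that a random formula defines it. Then $D$ is the exponent of convergence of $\sum_A p_A^{\,s}$. We do not determine its numerical value.

We prove two further results. First, the theorems of an arbitrary theory have a density among all formulae, free variables being read universally (Theorem \ref{thm-limit}). They also have one among the sentences of Bendkowski's model (Theorem \ref{thm-db}), which answers his question. Second, in the first of these settings, the density of the formulae decided by a consistent c.e.\ extension of Robinson arithmetic is Turing equivalent to $\Omega$, but its binary expansion can be compressed by a constant factor. For strong enough theories, this factor is arbitrarily close to the same $D$ (Theorem \ref{thm-dim}).

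Section \ref{sec-pre} fixes the language. In Section \ref{sec-core} we reduce a random formula to a small core and obtain the limit laws. The exponent $D$ is introduced in Section \ref{sec-D}, where it is used to name integers efficiently. Section \ref{sec-cover} shows that it also bounds the information carried by a core. Section \ref{sec-count} deals with the absence of free variables. The power law is proved in Section \ref{sec-main}, and the densities are studied in Section \ref{sec-dim}.

\section{Prerequisites and notations}\label{sec-pre}

Fix $b\in\{1,2\}$. A \emph{variable} is the letter $v$ followed by a possibly empty word on an alphabet of $b$ digits. The case $b=1$ corresponds to the primed variables of \cite{cj}, and $b=2$ to the binary identifiers of \cite{grenet}. With $x$ ranging over the variables, terms and formulae are given by
\begin{align*}
t&::=x\mid 0\mid S(t)\mid(t+t)\mid(t\cdot t),\\
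\phi&::=(t=t)\mid\neg\phi\mid\forall x\phi\mid\exists x\phi\mid(\phi\wedge\phi)\mid(\phi\vee\phi)\mid(\phi\Rightarrow\phi).
\end{align*}
The length $|\cdot|$ counts all symbols, including digits and parentheses, although we omit some parentheses in displays. We write $V_L$ for the finite set of variables of length less than $L$, and $\underline j$ for the numeral of $j$. A \emph{sentence} is a formula without free variables. There are sentences of each length $n\ge5$, and $\iota_n$ is defined for these $n$. A theory \emph{decides} a sentence if it proves or refutes it. It proves or decides a formula if it does so for the universal closure.

Robinson arithmetic is denoted by $\RQ$ and Peano arithmetic by $\PA$. A theory is \emph{sound} if it is true in $\N$. Let $H$ be the program-size complexity relative to a universal self-delimiting machine $U$. For a c.e.\ theory $T$, we let $H(T)$ be the least complexity of an index of a c.e.\ set of axioms for $T$. If $E$ is a fixed c.e.\ theory, then $H(T+E)\le H(T)+O(1)$. The letter $C$ stands for positive constants which may change from line to line.

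The generating functions $t(z)$ of the terms and $f(z)=\sum f_nz^n$ of the formulae satisfy
\begin{equation}\label{eq-gf}
t=z+\frac z{1-bz}+z^3t+2z^3t^2,\qquad f=z^3t^2+af+3z^3f^2,\qquad a(z)=z+\frac{2z^2}{1-bz}.
\end{equation}

\begin{lemma}\label{lem-gf}
The radius of convergence $\rho$ of $f$ is smaller than those of $t$ and $a$. The number $\tau=f(\rho)$ is finite, and
\begin{equation}\label{eq-crit}
a(\rho)+6\rho^3\tau=1.
\end{equation}
Moreover $f_n\sim C\rho^{-n}n^{-3/2}$, and $[z^{n-\ell}]f(z)^h/f_n\to h\tau^{h-1}\rho^\ell$ for all fixed $h,\ell\ge0$.
\end{lemma}

\begin{proof}
The radius $r$ of $t$ is the least positive root of $(1-z^3)^2=8z^3(z+z/(1-bz))$. Hence $0.3<r<0.5$ and $r^3t(r)=(1-r^3)/4$. We have $f=(1-a-\sqrt\Delta)/(6z^3)$, where
\[\Delta=(1-a-2\sqrt3z^3t)(1-a+2\sqrt3z^3t).\]
At $z=r$, the increasing function $a+2\sqrt3z^3t$ exceeds $0.3+7\sqrt3/16>1$. So it equals $1$ at some $\rho<r$. Its coefficients are non-negative and that of $z$ is positive. By the triangle inequality, $\rho$ is the only zero of $\Delta$ in $|z|\le\rho$, and it is simple. This gives \eqref{eq-crit}, and the estimates are the usual ones for a square-root singularity \cite[Chapter VI]{fs}.
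\end{proof}

The numbers $\rho$ and $\tau$ are algebraic, hence computable. The \emph{weight} of a set $\Phi$ of expressions is $W(\Phi)=\sum_{\phi\in\Phi}\rho^{|\phi|}$. Thus $W/\tau$ is a probability measure on the formulae.

\section{The core of a formula}\label{sec-core}

Most of a long formula has no influence on its meaning. This is well known for random Boolean formulae \cite{ls,kozik} and for expressions with an absorbing pattern \cite{knr}, and we borrow the idea of pruning from these works.

\begin{definition}
A \emph{mask} is a formula $((0=0)\vee\chi)$. The \emph{core} of a formula is obtained by replacing each maximal mask in it by a new symbol $\top$, which is read as true and has length $8$. If the core $c$ contains $h(c)$ symbols $\top$, we put
\[w(c)=\tau^{h(c)}\rho^{|c|},\qquad\mu(c)=h(c)w(c)/\tau.\]
\end{definition}

A formula is logically equivalent to its core. The formulae with core $c$ are obtained by replacing the symbols $\top$ by arbitrary masks. Their generating function is therefore $z^{|c|}f(z)^{h(c)}$, and their weight is $w(c)$. We extend $w$ and $\mu$ additively to sets of cores.

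\begin{lemma}\label{lem-core}
There is $\kappa_0>0$ such that $\sum_{|c|=n}w(c)\le Ce^{-\kappa_0n}$. Moreover $\sum_c\mu(c)=1$.
\end{lemma}

\begin{proof}
Cores are generated like formulae, with the extra leaf $\top$, except that the left argument of a disjunction is never $(0=0)$. So $g(z,y)=\sum_cy^{h(c)}z^{|c|}$ satisfies $g=\Psi(z,y,g)$, where
\[\Psi(z,y,x)=z^3t^2+z^8y+(a-z^8)x+3z^3x^2.\]
By \eqref{eq-gf} and \eqref{eq-crit}, $\Psi(\rho,\tau,\tau)=\tau$ and $\partial_x\Psi(\rho,\tau,\tau)=1-\rho^8<1$. Hence $\Psi(\rho,\tau,x)<x$ for some $x>\tau$. By continuity $\Psi(z,y,x)\le x$ for some $z>\rho$ and $y>\tau$. Since $\Psi$ increases with its last argument, induction on the height of the cores gives $g(z,y)\le x$. This proves the first claim.

Each formula has one core, so $g(\rho,\tau)=\tau$. Differentiating $g=\Psi(z,y,g)$ in $y$ at $(\rho,\tau)$ gives $\partial_yg=\rho^8+(1-\rho^8)\partial_yg$. Thus $\sum_c\mu(c)=\partial_yg(\rho,\tau)=1$.
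\end{proof}

\begin{theorem}\label{thm-limit}
The law of the core of a uniformly random formula of length $n$ converges to $\mu$ in total variation. In particular, for every theory $T$, the proportions of the formulae of length $n$ which are proved by $T$ and which are decided by $T$ have limits, denoted by $\pi(T)$ and $\pi^\pm(T)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem-gf}, the probability of each core $c$ tends to $\mu(c)$. These limits sum to $1$, so the convergence holds in total variation. Whether $T$ proves or decides a formula depends only on its core.
\end{proof}

We now turn to the model of \cite{bendkowski}. Its formulae are built from atoms $(i\in j)$, the two quantifiers and a finite, functionally complete set of connectives. The De Bruijn indices $i,j$ are written in unary, and every constructor has size one.

\begin{theorem}\label{thm-db}
In this model, the theorems of every theory have an asymptotic density among the sentences.
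\end{theorem}

\begin{proof}
Let $F_m$ be the generating function of the formulae which become sentences under $m$ quantifiers, and $F_\infty$ that of all formulae. Then $F_\infty=R(z,F_\infty)$, where
\[R(z,x)=\frac{z^3}{(1-z)^2}+2zx+\sum_\circ zx^{\operatorname{arity}(\circ)}.\]
By \cite[Propositions 3 and 8]{bendkowski}, $F_\infty$ has a square-root singularity at its radius $\rho_*<1$, and $[z^n]F_m\sim C_m\rho_*^{-n}n^{-3/2}$ with $C_m>0$ for $0\le m\le\infty$. By the implicit function theorem, $\partial_xR=1$ at $(\rho_*,F_\infty(\rho_*))$.

Some connective is not affine over the field with two elements. We can therefore fix the truth values of all its arguments but one so that it becomes constant. Realize these values by valid or unsatisfiable sentences. This gives a formula $G$ with a hole, of size $\ell$ say, such that the truth value of $G[\chi]$ is fixed. Take the formulae $G[\chi]$ as masks. None of the fixed arguments contains a mask, since it would then properly contain itself. So the cores satisfy $g=R(z,g)-z^\ell g+z^\ell y$, and the two preceding proofs apply. In particular the laws of the cores of random formulae are tight. The same holds for random sentences, because $C_0>0$.

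The sentences with a given closed core $c$ have generating function $z^{|c|}\prod_iF_{m_i}$, where $m_i$ is the number of quantifiers above the $i$th mask. A convolution of sequences asymptotic to constant multiples of $n^{-3/2}$ is again of this form. So the probability of each core converges, and tightness gives convergence in total variation.
\end{proof}

This proof is carried out in $\ZFC$. Hence there is no model of $\ZFC$ in which the theorems of $\ZFC$ lack a density, a possibility raised in \cite[Section 4]{bendkowski}.

\section{The exponent $D$}\label{sec-D}

In this section we define the exponent, and show that it measures how cheaply integers can be named.

\begin{definition}
Let $M$ be a model of $\PA$. For $A\subseteq M$, let $W_M(A)$ be the weight of the formulae with no free variable other than $v$ which define $A$ in $M$. Summing over the sets definable without parameters, put
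\[Z_M(s)=\sum_AW_M(A)^s,\qquad D(M)=\inf\{s>0:Z_M(s)<\infty\}.\]
For a consistent theory $B$ extending $\PA$, not necessarily c.e., put $D(B)=\inf_{M\models B}D(M)$.
\end{definition}

The number $D(M)$ depends only on the theory of $M$. The constant of the introduction is $D(\N)$.

\begin{definition}
Let $E$ extend $\RQ$. A \emph{name} of $j$ in $E$ is a formula $\nu$, with $v$ as its only free variable, such that $E\vdash\forall v(\nu\Leftrightarrow v=\underline j)$. We say that $E$ \emph{has $s$-names} if, for some $C$, the names of every $j\ge1$ have total weight at least $C^{-1}j^{-1/s}$.
\end{definition}

\begin{lemma}\label{lem-rough}
There are rationals $0<s_0\le s_1<1$ and $\kappa>0$ such that $\RQ$ has $s_0$-names, $\sum_ce^{\kappa|c|}w(c)^{s_1}<\infty$, and $s_0\le D(M)\le s_1$ for every $M\models\PA$.
\end{lemma}

\begin{proof}
The binary expansion of $j$ gives a closed term of length $O(1+\log j)$ which $\RQ$ proves equal to $\underline j$. This yields $s_0$, and the singletons alone make $Z_M(s_0)$ diverge.

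There are at most $C^n$ cores of length $n$. By H\"older's inequality and Lemma \ref{lem-core}, $\sum_{|c|=n}w(c)^s\le C^{(1-s)n}(Ce^{-\kappa_0n})^s$, which decays exponentially for $s$ close to $1$. This yields $s_1$. Formulae defining different sets have different cores, so $Z_M(s_1)\le\sum_cw(c)^{s_1}$.
\end{proof}

To name integers at the optimal rate, we use definable sets as digits. Each digit may be written only once, since a second copy would square its weight. For this reason we work with sets which are incomparable under inclusion.

\begin{proposition}\label{prop-names}
If $M\models\PA$ and $0<s<D(M)$, there is a sentence $\sigma$ true in $M$ such that $\PA+\sigma$ has $s$-names.
\end{proposition}

\begin{proof}
Fix two variables $x,y$ other than $v$. For formulae $\phi(v)$ and $\gamma(x,y)$, let $\phi*\gamma$ be
\[\bigl(x=0\wedge\exists v(y=S(v)\wedge\phi)\bigr)\vee\exists v\bigl(x=S(v)\wedge\exists x(x=v\wedge\gamma)\bigr).\]
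Its length is $|\phi|+|\gamma|+d$ for a constant $d\ge3$. In every model of $\PA$, the formula
\begin{equation}\label{eq-list}
\phi_0*(\phi_1*\cdots(\phi_{r-1}*(x=0\wedge y=0))\cdots)
\end{equation}
defines $\{(i,a+1):i<r,\ \phi_i(a)\}\cup\{(r,0)\}$. Its text determines the $\phi_i$.

As $Z_M(s)=\infty$, there are non-empty finite sets of formulae $\Phi_1,\dots,\Phi_l$ with the following properties. The members of $\Phi_i$ define a common set $A_i$ in $M$, these sets are distinct, and the numbers $w_i=\rho^dW(\Phi_i)$ satisfy $\sum_iw_i^s>1$. Let $\sigma$ express the first two properties. By \eqref{eq-crit}, each $w_i$ is less than $1$.

Expand $(\sum_iw_i^s)^m$ as a sum over the words of length $m$ on $\{1,\dots,l\}$, and group the words according to their letter counts. There are at most $(m+1)^l$ groups. So for large $m$, some group consists of $N$ words with a common product $\omega$ of the $w_i$, where $N\omega^s\ge2$. In particular $N\ge2$ and $\omega\ge N^{-1/s}$.

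Write $j$ in base $N$, using these words as digits. This gives a word $\alpha(j)$ of length $r(j)$. Let $\gamma$ be any formula \eqref{eq-list} with $r=r(j)$ and $\phi_i\in\Phi_{\alpha(j)_i}$. These formulae have total weight at least $C^{-1}\omega^{1+\log_Nj}$, hence at least a constant multiple of $j^{-1/s}$. In a model of $\PA+\sigma$, they all define
\[\Gamma_j=\{(i,a+1):i<r(j),\ a\in A_{\alpha(j)_i}\}\cup\{(r(j),0)\},\]
where the $A_i$ are now interpreted in that model. The functions $r$ and $\alpha$ are primitive recursive, and there are finitely many $A_i$. So a single formula $P(v,x,y)$ expresses $(x,y)\in\Gamma_v$. It remains to see that $\forall x\forall y(P\Rightarrow\gamma)$ is a name of $j$.

This formula says $\Gamma_v\subseteq\Gamma_j$, which holds for $v=j$. Conversely, suppose that $\Gamma_{j'}\subseteq\Gamma_j$ for an element $j'$ of the model. Then $r(j')=r(j)$, so $j'$ is standard, and $A_{\alpha(j')_i}\subseteq A_{\alpha(j)_i}$ for all $i$. Give the distinct sets $A_1,\dots,A_l$ distinct ranks compatible with inclusion. The two words have the same letter counts, hence the same sum of ranks. So they agree at every position, and $j'=j$.
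\end{proof}

\section{Compression of the cores}\label{sec-cover}

The purpose of this section is a converse: above $D(M)$, the cores can be grouped effectively into few classes of equivalent ones. We first extend the definition of $D(M)$ from formulae in one variable to arbitrary fragments of formulae.

A \emph{piece} is an expression of one of four kinds: a term, a formula, a term with one hole for a term, or a formula with one hole for a formula. The hole has length $0$. Two terms, or two formulae, are \emph{equivalent in $M$} if they take the same value under all assignments. Two pieces of the same kind with a hole are equivalent in $M$ if they are so whenever the holes are filled by the same expression, capture of variables being allowed. For a finite set $X$ of variables, an \emph{$X$-piece} is a piece whose variables, free or bound, all lie in $X$. We put $\|X\|=\sum_{x\in X}|x|$.

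\begin{lemma}\label{lem-pieces}
Let $M\models\PA$ and $D(M)<s<1$. There is a constant $K$ such that, for every finite $X$,
\[\sum_RW(R)^s\le K^{1+\|X\|},\]
where $R$ ranges over the classes of $X$-pieces for equivalence in $M$. Moreover $b\rho^s<1$.
\end{lemma}

\begin{proof}
We may assume $v\in X$. List $X$ as $\bar x=(x_1,\dots,x_m)$. The auxiliary variables below are taken among the eight shortest variables outside $X$. Let $\lambda_i$ be the length of the $i$th shortest variable, that is $i$ if $b=1$ and $1+\lfloor\log_2i\rfloor$ if $b=2$. Then $m\lambda_{m+8}=O(\lambda_1+\dots+\lambda_m)=O(\|X\|)$.

The pairing $\langle x,y\rangle=(x+y)^2+x$ is injective in $M$. Put $[\bar x,p]=\langle x_1,\langle x_2,\dots\langle x_m,p\rangle\dots\rangle\rangle$. We express $q=[\bar x,p]$ by quantifying over the intermediate pairs, with two auxiliary variables used in turn. By the above estimate, this formula has length $O(\|X\|)$.

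\emph{Formulae and terms.} The map
\[\phi\mapsto\exists p\bigl(p=v\wedge\exists\bar x(p=[\bar x,0]\wedge\phi)\bigr)\]
is injective and adds $O(\|X\|)$ symbols. Two formulae are equivalent exactly when their images define the same set. So the formulae contribute at most $\rho^{-O(\|X\|)}Z_M(s)$. Terms reduce to formulae in the same way, by $t\mapsto(y=t)$, and terms with a hole by $t\mapsto(y=t[y'])$, where $y,y'\notin X$.

\emph{Formulae with a hole.} Such a piece $G$ is monotone or antitone in its hole. Call a tuple $\bar a\in M^m$ \emph{open} for $G$ if $G[0=0]$ and $G[\neg(0=0)]$ differ at $\bar a$. At any other tuple, the value of $G[\theta]$ does not depend on $\theta$. The pieces with no open tuple reduce to formulae by the injection $G\mapsto G[y=y]$. Antitone pieces reduce to monotone ones by $G\mapsto\neg G$.

So consider a finite set of monotone pieces, each having an open tuple, and let $R_1,\dots,R_l$ be its classes. Choose finitely many test formulae $\theta_j(\bar x,\bar z)$ which separate these classes, including a true one and a false one. By the coding of sequences in $\PA$, there is a formula $\xi(p,q)$ with the following property in $M$, for all standard $i\le r$: if
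\[p=\langle i,\langle j,[\bar z,0]\rangle\rangle\quad\text{and}\quad q=[\bar b_1,[\bar b_2,\dots[\bar b_r,0]\dots]],\]
then $\xi(p,q)$ is equivalent to $\theta_j(\bar b_i,\bar z)$. We have no control on the length of $\xi$, so we share one copy of it among many pieces. Let $\widehat G$ be
\[\exists p'\exists\bar x\Bigl(p=[\bar x,p']\wedge G\bigl[\exists q'\bigl(q'=[\bar x,q]\wedge\exists p\exists q(p=p'\wedge q=q'\wedge\square)\bigr)\bigr]\Bigr),\]
where $\square$ is the new hole. Then $|\widehat G|=|G|+d$, where $d=O(\|X\|)$ does not depend on $G$. The piece $\widehat G$ removes a tuple from the stack $p$ and evaluates $G$ at this tuple. At the hole, it pushes the current value of $\bar x$ on the stack $q$. For $G_1,\dots,G_r$ in our finite set, consider
\[\Gamma(v)=\exists p\exists q\bigl(p=v\wedge q=0\wedge\widehat G_1[\widehat G_2[\cdots\widehat G_r[\xi]\cdots]]\bigr).\]
The text of $\Gamma$ determines the $G_i$, since $q'\notin X$ marks the holes. The set defined by $\Gamma$ depends only on the classes of the $G_i$. We claim that it determines these classes.

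Evaluate $\Gamma$ at $[\bar a_1,[\bar a_2,\dots[\bar a_r,u]\dots]]$. Each $G_i$ is then evaluated at $\bar a_i$. If some $\bar a_i$ is not open for $G_i$, the result does not depend on $u$. If all are open, the true test and the false test give different results. So the set defined by $\Gamma$ determines the product of the sets of open tuples. This product is non-empty, so each factor is determined. Now take an arbitrary $\bar a_i$, open tuples in the other places, and $u=\langle r+1-i,\langle j,[\bar z,0]\rangle\rangle$. The other pieces pass a constant truth value on unchanged, so the result is the value of $G_i[\theta_j]$ at $(\bar a_i,\bar z)$. These values determine the class of $G_i$, as claimed.

It follows that $Z_M(s)\ge C^{-1}\bigl(\rho^{ds}\sum_iW(R_i)^s\bigr)^r$ for all $r$, with $C$ independent of $r$. Since $Z_M(s)<\infty$, we get $\sum_iW(R_i)^s\le\rho^{-ds}$. This bound does not depend on the finite set, which proves the first assertion.

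For the second, let $X$ consist of $v$ and the $b^\ell$ variables of length $\ell+1\ge2$. Put $t_0=0$ and $t_i=((t_{i-1}\cdot v)+y_i)$ with $y_i\in X\setminus\{v\}$. The $b^{\ell r}$ possible terms $t_r$ are distinct polynomials, and have length $1+r(\ell+8)$. Letting $r\to\infty$ in the first assertion gives $b^\ell\rho^{s(\ell+8)}\le1$. Letting $\ell\to\infty$ gives $b\rho^s\le1$. This also holds for a slightly smaller $s$, so the inequality is strict.
\end{proof}

Equivalence in $M$ is not decidable. The next proposition shows that finitely many of its laws are enough to approach the exponent $D(M)$.

\begin{definition}\label{def-cover}
An \emph{$s$-cover} over a theory $E$ is a decidable partition of the cores into \emph{cells}, the cores of a cell $P$ having a common length $|P|$, such that for some $\kappa>0$ and $\ell\ge1$:
\begin{enumerate}[(i)]
\item $\sum_Pe^{\kappa|P|}w(P)^s<\infty$;
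\item two cores of a cell contain the same sequence of occurrences of variables of length at least $\ell$, counting those which follow a quantifier. The two cores are provably equivalent in $E$, and remain so when this sequence is replaced in both by any other sequence of variables.
\end{enumerate}
\end{definition}

By Lemma \ref{lem-rough}, the singletons form an $s_1$-cover over the empty theory.

\begin{proposition}\label{prop-cover}
If $M\models\PA$ and $D(M)<s<1$, there is an $s$-cover over a c.e.\ theory $E$ true in $M$.
\end{proposition}

\begin{proof}
Fix $s'$ with $D(M)<s'<s$, and an integer $J$ to be chosen at the end. Take $L_0$ so large that the formulae with all their variables in $V_{L_0}$ have weight at least $\tau e^{-1/J}$. Put $L_{j+1}=24J(1+\|V_{L_j}\|)$ for $0\le j<J$.

\emph{Cutting a core.} Let $c$ be a core of length $n$. Let $j<J$ be the least index such that the occurrences of variables with length in $[L_j,L_{j+1})$ have total length at most $n/J$. Put $L=L_{j+1}$. View $c$ as a syntax tree, terms included, in which a quantifier and its variable form one node. The length of a node is the number of symbols it contributes. We mark nodes in four steps.
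\begin{enumerate}
\item Mark the nodes carrying a variable of length at least $L$.
\item Going from the leaves to the root, mark a node whenever the connected unmarked subtree rooted at it has length at least $L$.
\item Mark the equality node above each marked node of a term.
\item Close the marked set under least common ancestors.
\end{enumerate}
Each of the first two steps marks at most $n/L$ nodes. Each of the last two at most doubles the total. So the marked nodes and the connected components of unmarked nodes form at most $1+24n/L$ \emph{parts}. By step 2, a component has length less than $L$. By step 4, at most one marked node is a child of one of its nodes. By step 3, a component rooted at a formula has no hole for a term. Thus every component becomes a piece when its symbols $\top$ are read as $(0=0)$.

\emph{Labels.} A marked node is labelled by itself. This label has cost $1$, and its weight is the factor that the node contributes to $w(c)$. A component is labelled by $(X,R)$, where $X$ consists of $V_{L_j}$ and the variables of the component, and $R$ is its class as an $X$-piece. This label has cost $1+\|X\|$ and weight $W(R)$. By the choice of $j$, the total cost of the labels of $c$ is at most
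\begin{equation}\label{eq-cost}
(1+24n/L)(1+\|V_{L_j}\|)+n/J\le2n/J+C_J,
\end{equation}
where $C_J$ does not depend on $c$.

Put two cores in the same cell if they have the same length, the same $j$ and the same sequence of labels in prefix order. This sequence determines the tree of parts. There are finitely many possible components, all of length less than $L_J$. So the finite table of their equivalences in $M$ makes the partition decidable. Let $E$ consist of the universal closures of these equivalences, with all possible fillings of the holes. It is c.e.\ and true in $M$. Replacing one component at a time proves (ii) with $\ell=L_J$, because the variables of length at least $L_J$ occur only in marked nodes.

\emph{Counting.} In a component with label $(X,R)$, replace the symbols $\top$ by arbitrary masks with variables in $V_{L_0}$. The resulting pieces lie in $R$, and different components give disjoint sets of pieces. By the choice of $L_0$, this loses a factor at most $e^{1/J}$ of the weight for each $\top$. So if $|P|=n$, then $w(P)$ is at most $e^{n/J}$ times the product of the weights of the labels of $P$.

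There are at most $(b+1)^m$ sets $X$ with $\|X\|=m$. By both assertions of Lemma \ref{lem-pieces}, there is thus $K_1>1$, independent of $J$, such that
\[\sum_{\text{all labels}}\text{weight}^{s'}\,K_1^{-\text{cost}}\le\frac12.\]
Summing over $j$ and over all sequences of labels, and using \eqref{eq-cost}, we obtain
\[\sum_{|P|=n}w(P)^{s'}\le Je^{n/J}K_1^{2n/J+C_J}.\]
Write $s=(1-\lambda)s'+\lambda$ with $0<\lambda<1$. H\"older's inequality and Lemma \ref{lem-core} give
\[\sum_{|P|=n}w(P)^s\le\bigl(Je^{n/J}K_1^{2n/J+C_J}\bigr)^{1-\lambda}\bigl(Ce^{-\kappa_0n}\bigr)^\lambda.\]
For large $J$ this decays exponentially in $n$, which proves (i).
\end{proof}

\section{Counting the sentences}\label{sec-count}

Theorem \ref{thm-limit} concerns all formulae, and conditioning on the absence of free variables changes the law of the core. This section provides the estimates which control the change. For any set $X$ of variables, let $u_n(X)$ be the weight of the formulae of length $n$ whose free variables lie in $X$. It vanishes for $n<5$, and lies in $[\rho^n,\tau]$ for $n\ge5$. The first lemma follows the scheme of Kesten's ratio theorem for self-avoiding walks \cite{kesten}.

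\begin{lemma}\label{lem-ratio}
We have $u_{n-1}(X)/u_n(X)\to1$, uniformly in $X$. Consequently, for each $\eta>0$ there is $C$ such that
\begin{equation}\label{eq-shift}
u_m(X)\le Ce^{\eta|m-n|}u_n(X)\qquad\text{for all $X$, all $m$ and all $n\ge5$.}
\end{equation}
\end{lemma}

\begin{proof}
Take a conjunction of $r$ formulae of length $L$, quantify over $V_L$, and adjust the length with negations. For fixed $L$ this gives $f_L^r$ sentences of length $n$, with $r=n/(L+3)-O(1)$. Letting $L\to\infty$ shows that $u_n(X)\ge u_n(\varnothing)=e^{-o(n)}$.

Draw a formula with law $W/\tau$, and regard its atoms as single nodes. In prefix order, its nodes are an initial segment of a sequence of independent nodes with the following law. A negation has probability $\rho$, each quantifier on $x$ has probability $\rho^{1+|x|}$, each binary connective $\rho^3\tau$, and each atom $\alpha$ has probability $\rho^{|\alpha|}/\tau$. Indeed these numbers sum to $1$ by \eqref{eq-gf}, and their product over a formula $\phi$ is $\rho^{|\phi|}/\tau$. By Lemma \ref{lem-gf}, the length of a node has an exponential moment.

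Let $N(\phi)$ be the number of nodes and $N_\neg(\phi)$ that of negations. By Chernoff bounds, there is $\delta>0$ such that, for each $\epsilon>0$, the formulae of length $n$ with $N<\delta n$ or $|N_\neg/N-\rho|>\epsilon$ have exponentially small weight. This weight is $o(u_n(X))$, uniformly in $X$.

Deleting a negation is a bijection between the formulae of length $n$ with a marked negation and those of length $n-1$ with a marked node. It preserves the free variables. Therefore $\rho\,u_{n-1}(X)/u_n(X)$ is the average of $N_\neg/(N-1)$ over the formulae counted by $u_n(X)$, an atom contributing $0$. This quantity lies in $[0,1]$, so its average tends to $\rho$ uniformly.
\end{proof}

Let $u^{*h}(X)$ be the $h$th convolution power of the sequence $(u_n(X))_n$. The second estimate below adapts Kesten's bound for subexponential distributions (see \cite[Chapter IV]{an}).

\begin{lemma}\label{lem-rare}
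Let $\epsilon>0$. For every large enough $L$ there is $C$ such that, for all $X\supseteq V_L$, all $n$ and all $h\ge1$,
\begin{gather}
\sum_{|x|\ge L}\rho^{|x|}u_{n-|x|}(X\cup\{x\})\le\epsilon\,u_n(X),\label{eq-rare}\\
u^{*h}_n(X)\le C(\tau+\epsilon)^hu_n(X).\label{eq-conv}
\end{gather}
\end{lemma}

\begin{proof}
Write $u_n$ for $u_n(X)$. Splitting the non-atomic formulae at the root gives
\[u_n\ge\rho u_{n-1}+2\sum_x\rho^{1+|x|}u_{n-1-|x|}(X\cup\{x\})+3\rho^3\sum_iu_iu_{n-3-i}.\]
Let $X\supseteq V_{L_0}$, so that $u_i=f_i\rho^i$ for $i\le L_0$. On the right, consider the first term, the terms with $|x|<L_0$, and the products with an index at most $L_0$. By Lemma \ref{lem-ratio}, their sum divided by $u_n$ tends, uniformly in $X$, to
\[\rho+2\sum_{|x|<L_0}\rho^{1+|x|}+6\rho^3\sum_{i\le L_0}f_i\rho^i.\]
By \eqref{eq-crit}, this tends to $1$ as $L_0\to\infty$. So the other terms are small. After shifting $n$ by Lemma \ref{lem-ratio}, we find $L_0$ and $n_0$ such that, for $X\supseteq V_{L_0}$ and $n\ge n_0$,
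\[\sum_{|x|\ge L_0}\rho^{|x|}u_{n-|x|}(X\cup\{x\})+\sum_{L_0<i<n-L_0}u_iu_{n-i}\le\frac\epsilon2u_n,\qquad\sum_{i\le L_0}u_iu_{n-i}\le\Bigl(\tau+\frac\epsilon2\Bigr)u_n.\]
Let $L>\max(L_0,n_0)$. Then \eqref{eq-rare} holds, and so does $\sum_{i\ge L}u_iu_{n-i}\le(\tau+\epsilon)u_n$. Both hold for all $n$, since the sums vanish when $n<n_0$.

Let $\alpha_h=\sup_{n\ge5}u^{*h}_n/u_n$. Split $u_n^{*(h+1)}=\sum_iu_i^{*h}u_{n-i}$ at $i=L$. Using \eqref{eq-shift} and $\sum_iu_i^{*h}\le\tau^h$ for the terms with $i<L$, we get $\alpha_{h+1}\le C\tau^h+(\tau+\epsilon)\alpha_h$. As $\alpha_1=1$, this gives \eqref{eq-conv}.
\end{proof}

\section{The proportion of undecided sentences}\label{sec-main}

We are ready to state the power law. Its two halves are proved as separate propositions.

\begin{theorem}\label{thm-main}
Let $B$ be a consistent theory extending $\PA$, not necessarily c.e. Let $\mathcal T_k$ be the set of the c.e.\ theories $T$ such that $H(T)\le k$ and $B+T$ is consistent. Then $0<D(B)<1$, and as $k\to\infty$ both
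\[\min_{T\in\mathcal T_k}\ \liminf_{n\to\infty}\iota_n(T)\qquad\text{and}\qquad\min_{T\in\mathcal T_k}\ \sup_{n\ge5}\iota_n(T)\]
are equal to $k^{1-1/D(B)+o(1)}$.
\end{theorem}

If $B$ is the set of true sentences, $\mathcal T_k$ consists of the sound theories of complexity at most $k$. If $B=\PA$, it consists of all those which do not contradict $\PA$.

Chaitin \cite{chaitin87} showed that a sound theory $T$ determines at most $H(T)+O(1)$ bits of $\Omega$. We need a version without soundness. It comes from combining his argument with Scott's construction of paths in trees from completions of arithmetic \cite{scott}.

\begin{lemma}\label{lem-psi}
There is a formula $\psi(v)$ such that every consistent c.e.\ theory $T$ extending $\RQ$ decides $\psi(\underline j)$ for at most $H(T)$ integers $j\ge1$.
\end{lemma}

\begin{proof}
For a formula $\theta(v)$, define an open set $\mathcal O_\theta$ of binary sequences as follows. For each program $p$ on which $U$ halts, enumerate the theorems of the theory with index $U(p)$. If it ever decides $\theta(\underline j)$ for $|p|+1$ distinct integers $j\ge1$, add the sequences which agree with these first $|p|+1$ decisions. By Kraft's inequality, $\mathcal O_\theta$ has measure at most $1/2$.

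Call a binary word \emph{covered} if all its infinite extensions lie in $\mathcal O_\theta$. By compactness, the covered words can be enumerated uniformly in $\theta$. Let $A_1$ be the set of the pairs $(\theta,\alpha)$ such that $\alpha0$ is enumerated and $\alpha1$ is not enumerated earlier. Define $A_0$ symmetrically. These sets are c.e.\ and disjoint. By Rosser's construction, there is a formula $R$ which $\RQ$ proves on $A_1$ and refutes on $A_0$.

Let $\Theta(\theta,v)$ say: there is a word $\alpha$ of length $v$, ending in $1$, such that for all $i<v$, its letter $\alpha_{i+1}$ is $1$ if and only if $R(\theta,\alpha_1\cdots\alpha_i)$. We write it with the usual representations of computable functions in $\RQ$, and bound its quantifiers on $\alpha$ and $i$ by computable functions of $v$. At numerals, $\RQ$ then proves it equivalent to the corresponding finite Boolean combination of instances of $R$. By the diagonal lemma, there is $\psi(v)$ with $\RQ\vdash\psi(v)\Leftrightarrow\Theta(\ulcorner\psi\urcorner,v)$.

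In a model of $\RQ$, let $\xi_j$ be the truth value of $\psi(\underline j)$. By construction, $\xi_{j+1}=1$ exactly when $R(\psi,\xi_1\cdots\xi_j)$ holds in the model. The empty word is not covered for $\psi$. If a word is not covered, at most one of its two successors is covered, and in that case $R$ selects the other. So no prefix of $\xi$ is covered, that is, $\xi\notin\mathcal O_\psi$. If $T$ decided $H(T)+1$ instances, a model of $T$ would give $\xi\in\mathcal O_\psi$.
\end{proof}

\begin{proposition}\label{prop-lower}
Let $E$ be a c.e.\ extension of $\RQ$ having $s$-names. There is $C$ such that, for all $k\ge1$, every c.e.\ theory $T$ with $H(T)\le k$ and $T+E$ consistent satisfies $\liminf_n\iota_n(T)\ge C^{-1}k^{1-1/s}$.
\end{proposition}

\begin{proof}
We have $H(T+E)\le k'$ with $k'=k+O(1)$. By Lemma \ref{lem-psi}, there are at least $k'$ integers $j\le2k'$ such that $T+E$ does not decide $\psi(\underline j)$. Let $\nu$ be a name of such a $j$, and let $\chi$ be any sentence. Then
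\[\bigl(\exists v(\nu\wedge\psi)\wedge((0=0)\vee\chi)\bigr)\]
is equivalent to $\psi(\underline j)$ in $E$, so $T$ does not decide it. For fixed $\nu$, these sentences have density $\rho^{|\nu|+|\psi|+16}$ by Lemma \ref{lem-ratio}. Different $\nu$ give disjoint sets, and different integers have different names. Summing over the names, we find that $\liminf_n\iota_n(T)\ge C^{-1}k'(2k')^{-1/s}$.
\end{proof}

With $E=\RQ$, this gives $\liminf_n\iota_n(T)\ge C^{-1}H(T)^{1-1/s_0}$ for all consistent c.e.\ extensions $T$ of $\RQ$, including those which contradict $\PA$.

\begin{proposition}\label{prop-upper}
Let $M\models\PA$, and let $s$ be a rational with $D(M)<s<1$. For every $k\ge1$ there is a c.e.\ theory $T_k$ true in $M$, with $H(T_k)=O(k)$ and $\sup_n\iota_n(T_k)=O(k^{1-1/s})$.
\end{proposition}

\begin{proof}
Take the $s$-cover over $E$ given by Proposition \ref{prop-cover}, with its constants $\kappa$ and $\ell$. By Lemma \ref{lem-pieces}, we can choose a rational $\eta>0$ with $3\eta\le\kappa$ and $b(e^\eta\rho)^s<1$. Choose a rational $\epsilon>0$ such that, with $\delta=\epsilon\rho^{-\ell}$,
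\[\tau+\epsilon\le\tau e^\eta,\qquad1+4\delta^s\le e^\eta.\]
Finally choose $L>\ell$ so large that Lemma \ref{lem-rare} applies and
\begin{equation}\label{eq-L}
\sum_{|x|\ge L}(e^\eta\rho)^{s|x|}\le\epsilon^s.
\end{equation}
Call a variable \emph{rare} if its length is at least $L$.

\emph{Types.} Let $c$ be the core of a sentence, and let $x_1,\dots,x_r$ be its rare variables in order of first occurrence. Say that $x_i$ occurs $1+m_i$ times, and put $m=\sum m_i$. Let $c^\circ$ be obtained by replacing all rare variables by one fixed variable of length $\ell$. Let $\varpi$ be the word with one letter for each occurrence in $c$ of a variable of length at least $\ell$: the letter is $i$ for $x_i$, and $0$ for a variable which is not rare. The \emph{type} of the sentence is $(P,\varpi)$, where $P$ is the cell of $c^\circ$.

The type is computable. By Definition \ref{def-cover}(ii) and a renaming of bound variables, two sentences of the same type are equivalent in $E$. We claim that, for all $n\ge5$, the proportion of the sentences of length $n$ having type $(P,\varpi)$ is at most $C\beta(P,\varpi)$, where
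\[\beta(P,\varpi)=e^{2\eta|P|}\,w(P)\,\delta^{r+m}\prod_{m_i>0}(m_i/m)^{m_i/s}.\]

\emph{Proof of the claim.} Put $X=V_L\cup\{x_1,\dots,x_r\}$ and $h=h(c)$. In a sentence with core $c$, the free variables of the maximal masks lie in $X$. So the sentences of length $n$ with core $c$ have weight at most $\rho^{|c|}u^{*h}_{n-|c|}(X)$. Put
\[n'=n-\sum_i|x_i|,\qquad d=|c|-\sum_i|x_i|=|c^\circ|-(r+m)\ell+\sum_im_i|x_i|.\]
If there is such a sentence, then $n'\ge5$, as each $x_i$ occurs in a quantifier. By \eqref{eq-conv} and \eqref{eq-shift},
\[u^{*h}_{n-|c|}(X)\le C(\tau e^\eta)^he^{\eta d}u_{n'}(X).\]
This is also true for $h=0$: then $n'=d$, and it follows from \eqref{eq-shift} and $u_5(X)\ge\rho^5$. Since $h\le|c^\circ|$, the weight in question is at most
\begin{equation}\label{eq-bound}
Ce^{2\eta|c^\circ|}w(c^\circ)\,\rho^{-(r+m)\ell}\cdot\prod_i(e^\eta\rho)^{m_i|x_i|}\cdot\rho^{\sum_i|x_i|}u_{n'}(X).
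\end{equation}
By \eqref{eq-L}, the numbers $p_i=\epsilon^{-s}(e^\eta\rho)^{s|x_i|}$ have sum at most $1$. So $\prod p_i^{m_i}\le\prod_{m_i>0}(m_i/m)^{m_i}$, by the weighted inequality of arithmetic and geometric means. The middle product in \eqref{eq-bound} is thus at most $\epsilon^m\prod_{m_i>0}(m_i/m)^{m_i/s}$.

We now sum the last factor of \eqref{eq-bound} over $x_r,\dots,x_1$. By $r$ applications of \eqref{eq-rare}, the sum is at most $\epsilon^ru_n(V_L)$. Quantifying over $V_L$ and using \eqref{eq-shift} gives $u_n(V_L)\le Cu_n(\varnothing)$. As $c$ is determined by $c^\circ$, $\varpi$ and the $x_i$, summing over $c^\circ\in P$ proves the claim.

\emph{Summing over the types.} Fix $P$. All the words $\varpi$ have the same length, at most $|P|$. Suppose that the $t=r+m$ positions of the non-zero letters are given. There are at most $2^t$ choices for the positions of the first occurrences, and at most $2^t$ for $(m_1,\dots,m_r)$. There then remain at most $m!/\prod m_i!\le\prod_{m_i>0}(m/m_i)^{m_i}$ words. Hence
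\[\sum_{P,\varpi}\beta(P,\varpi)^s\le\sum_Pe^{2\eta|P|}w(P)^s(1+4\delta^s)^{|P|}\le\sum_Pe^{\kappa|P|}w(P)^s<\infty.\]
It follows that $O(k)$ types satisfy $\beta>k^{-1/s}$, and that the sum of $\beta$ over the other types is $O(k^{1-1/s})$.

\emph{The theory.} The numbers $\beta(P,\varpi)$ are uniformly computable. Given $k$, we can therefore enumerate one sentence of each type with $\beta>k^{-1/s}$. Let $T_k$ consist of $E$ and, for each enumerated sentence, either this sentence or its negation, whichever is true in $M$. It is specified by $k$ and $O(k)$ bits, and it decides every sentence of these types.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
By Lemma \ref{lem-rough}, $s_0\le D(B)\le s_1$.

Let $0<s<D(B)$. By Proposition \ref{prop-names}, every model of $B$ satisfies a sentence $\sigma$ such that $\PA+\sigma$ has $s$-names. By compactness, $B$ proves a finite disjunction $\sigma_1\vee\dots\vee\sigma_l$ of such sentences. Each $T\in\mathcal T_k$ is consistent with one of the theories $\PA+\sigma_i$. By Proposition \ref{prop-lower}, the first minimum is at least $C^{-1}k^{1-1/s}$.

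Let $s'$ be a rational with $D(B)<s'<1$, and choose $M\models B$ with $D(M)<s'$. Proposition \ref{prop-upper}, applied to a small multiple of $k$, shows that the second minimum is at most $Ck^{1-1/s'}$ for large $k$. The first minimum is at most the second, and we conclude by letting $s$ and $s'$ tend to $D(B)$.
\end{proof}

For sound theories, the same law holds for the true and unprovable sentences, which are the ones called independent in \cite{cj,grenet}. They are undecided, so the upper bound applies. For the lower bound, use $\neg\psi$ in the proof of Proposition \ref{prop-lower} whenever $\psi(\underline j)$ is false.

\section{Complexity of the densities}\label{sec-dim}

We return to the densities among all formulae given by Theorem \ref{thm-limit}. For a c.e.\ theory they are, like $\Omega$, limits of computable increasing sequences. Let $\alpha[n]$ denote the first $n$ bits of a real $\alpha$. Recall that $\alpha$ is random if $H(\alpha[n])\ge n-O(1)$. The densities turn out to be only partially random, like the numbers $\sum2^{-|p|/s}$ of Tadaki \cite{tadaki}, where $0<s<1$ and $p$ ranges over the halting programs.

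\begin{theorem}\label{thm-dim}
Let $T$ be a consistent c.e.\ extension of $\RQ$, and let $\alpha$ be $\pi(T)$ or $\pi^\pm(T)$. Then
\[s_0n-O(1)\le H(\alpha[n])\le s_1n+O(\log n),\]
where $0<s_0\le s_1<1$ are the constants of Lemma \ref{lem-rough}. The real $\alpha$ is Turing equivalent to the halting problem, is transcendental, and is not random.

Moreover, for each $\epsilon>0$ there is a sound c.e.\ theory $E$ such that, if $T$ also extends $E$, then $|H(\alpha[n])/n-D(\N)|\le\epsilon$ for all large $n$.
\end{theorem}

\begin{proof}
Let $s\in(0,1)$ be rational. We show that $s$-names in $T$ give the lower bound $sn-O(1)$ and a reduction of the halting problem to $\alpha$. We then show that an $s$-cover over $T$ gives the upper bound $sn+O(\log n)$. The theorem follows from Lemma \ref{lem-rough}, and from Propositions \ref{prop-names} and \ref{prop-cover} with $M=\N$.

\emph{Lower bound.} Ehrenfeucht and Feferman \cite{ef} proved that, for every consistent c.e.\ extension $T$ of $\RQ$ and every c.e.\ set $A$, there is a formula $\theta(v)$ such that $j\in A$ if and only if $T\vdash\theta(\underline j)$. Let $A$ be the set of the integers with binary expansion $1p$, where $U$ halts on $p$. Consider the cores of the formulae $(\exists v(\nu\wedge\theta)\wedge((0=0)\vee\chi))$, where $\nu$ is a name of $j$. By Lemma \ref{lem-gf} and Theorem \ref{thm-limit}, their $\mu$-mass is at least a constant multiple of $j^{-1/s}$. So we can compute from $j$ a finite set $\mathcal C_j$ of them, of mass greater than $C^{-1}j^{-1/s}$. They are all provable if $j\in A$, and none is provable otherwise.

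Given $\alpha[n]$, enumerate the cores counted in $\alpha$, together with their proofs or refutations, until their mass exceeds $0.\alpha[n]-2^{-n}$. The mass still missing is at most $2^{1-n}$. If $C^{-1}j^{-1/s}\ge2^{1-n}$, then $j\in A$ exactly when a member of $\mathcal C_j$ has already been proved. So $\alpha[n]$ solves the halting problem for the programs of length at most $sn-O(1)$. From it we compute the first string which none of these programs outputs. Hence $H(\alpha[n])\ge sn-O(1)$.

\emph{Upper bound.} The real $\alpha$ is the $\mu$-mass of a c.e.\ set of cells. Since $\mu(P)\le|P|w(P)/\tau$, we have $\sum_P\mu(P)^s<\infty$. As $\mu$ is computable and has total mass $1$, we can compute from $n$ a finite list which contains all cells of mass at least $2^{-n}$, and only cells of mass at least $2^{-n-1}$. The list has $O(2^{sn})$ members, and the other cells have total mass $O(2^{sn-n})$.

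Let $a_1$ be the number of listed cells counted in $\alpha$. Let $a_2$ be the greatest integer such that $a_22^{-n}$ is less than the mass of the unlisted cells counted in $\alpha$. Both are $O(2^{sn})$. Enumerate the cells counted in $\alpha$, approximating their masses from below. The number $a_1$ lets us recognize the stage at which the last listed cell appears. The number $a_2$ lets us recognize the first stage at which the unlisted mass is seen to exceed $a_22^{-n}$. At the later of these stages, the cells already enumerated give $\alpha$ within $2^{-n}$.

To find this stage, we only need $n$, one of the two numbers, and one bit saying which. A bounded number of further bits then determines $\alpha[n]$. Thus $H(\alpha[n])\le sn+O(\log n)$.
\end{proof}

\section{Concluding remarks}

The complexity of a theory does not bound the program-size complexity of its individual theorems, since every mask is provable. Theorem \ref{thm-main} shows that it does bound the proportion of the sentences which the theory decides, and gives the best exponent in this bound. This can be read as a statistical form of the heuristic principle.

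We leave the following questions open.
\begin{itemize}
\item Does $\iota_n(T)$ converge? Our limit laws cover all formulae, and the sentences in De Bruijn notation. For sentences with named variables, Theorem \ref{thm-main} controls the lower limit and the supremum without proving convergence.
\item Is $D(\PA)$ smaller than $D(\N)$? If so, false axioms consistent with $\PA$ would reduce incompleteness at a strictly better rate than true ones.
\item Is $D(\N)$ computable, or at least arithmetical? Good numerical bounds would bear on Grenet's question \cite{grenet} of how far well-formed formulae can be compressed, once equivalent formulae are identified.
\end{itemize}

\end{document}
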